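# Large Deviations of Divergence Estimates: The Price of Convergence in the Two-Sample Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tails of Kullback-Leibler divergence estimates built from $n$ and $m=\rho n$ samples of positive Lipschitz densities on the unit cube. We obtain two results. First, we compute the upper tail of the $k$-nearest-neighbor estimate for every $k=o(n)$. Its exponent has order $n/\log(n/k)$, and the permutation p-value of the estimate is $(1+\rho)^{-(D+o(1))n/\log(n/k)}$ in probability, where $D$ is the divergence. Second, we prove a matching lower bound for all estimators. No estimator that converges for all such densities has exponentially small upper tails or p-values. Among estimators that converge uniformly over a comparable range of densities, the nearest-neighbor estimate attains the best exponents, constants included. Exponentially small p-values are recovered when $k$ is a small enough fraction of $n$. In this sense, the nonconvergent estimates that Pérez-Cruz proposed for the two-sample problem cannot be replaced by any convergent one.

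## 1 Introduction

An estimate of the Kullback-Leibler divergence can measure how much two distributions differ, or it can serve as a statistic for deciding whether they differ at all. Pérez-Cruz [15] examined both uses for the $k$-nearest-neighbor ($k$-nn) estimate of [12, 20]. For measuring, he recommended a fixed $k$. For testing, he recommended a $k$ proportional to the sample size, although the estimate then misses the divergence. This second recommendation rests on experiments. It leaves open whether convergence really has to be given up, or whether a better estimator could serve both purposes.

The typical behavior of the $k$-nn estimate is by now well understood. Mean-square consistency is proved in [5], convergence rates in [21], and efficiency of weighted versions in [2]. The almost sure statements in [15] apply the law of large numbers to dependent terms, and the one for entropy is false without a tail condition [7]. We do not use them.

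Less is known about tails. Exponential inequalities are available for kernel estimates that use a known lower bound on the densities [17], and for Gaussian-smoothed divergences [18]. Large deviations of nearest-neighbor statistics of a single sample are studied in [11, 16], and Bahadur efficiencies of divergence statistics for goodness of fit in [10]. A small region with a large likelihood ratio is known to rule out uniform consistency [4] and large distribution-free lower confidence bounds [13]. The closest result in spirit is due to Mourtada [14]. He shows that an estimator of a discrete distribution that is accurate at constant confidence must pay a term $\log(1/\delta)\log\log(1/\delta)/n$ in relative entropy at confidence $1-\delta$. His bound concerns the worst distribution and is sharp up to constants. Ours concern two continuous samples, hold at each fixed pair of densities, and have exact constants.

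We have two main results, both for positive Lipschitz densities $p,q$ on $[0,1]^d$ and sample sizes $n$ and $m=\rho n$. First, for every $k=o(n)$ and $t>0$, the $k$-nn estimate satisfies

$$\log\mathbb P\big(\widehat D_k\ge D(P\|Q)+t\big)\sim-\frac{n\,t}{\log(n/k)}\,\log\Big(1+\rho\min\frac qp\Big).$$

The deviation is produced by a small hole in the second sample. We also find the exact exponent of the permutation p-value.

Second, the hole cannot be avoided. Every estimator that converges for all such pairs has subexponential upper tails and p-values, so its Bahadur slope is zero. The maximum mean discrepancy (MMD) test [9] has a positive slope. More precisely, an estimator that converges uniformly over densities as small as $e^{-\ell}$ has exponents of order at most $n/\ell$, and the $k$-nn estimate meets this bound with the right constant. The proof uses Bahadur's change of measure [1], applied to a perturbation that leaves the mixture of the two densities unchanged.

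Section 2 contains the upper bounds for the $k$-nn estimate. Section 3 proves the lower bound and the exact tail. Section 4 treats the two-sample problem, Section 5 gives examples, and Section 6 concludes.

## 2 Estimation of the Divergence with $k=o(n)$

Let $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_m\sim Q$ be independent, with densities $p,q$ on $\Omega=[0,1]^d$. We fix a rational $\rho>0$ and take $m=\rho n$. We write $D=D(P\|Q)=\int p\log(p/q)$.

A density is *regular* if it is positive and Lipschitz on $\Omega$. For a regular pair we set

$$\theta=\log\Big(1+\rho\min_\Omega\frac qp\Big).$$

Let $\mathcal F(\ell)$ be the set of densities $f$ on $\Omega$ such that $f\ge e^{-\ell}$ and $\log f$ is $\ell^3$-Lipschitz. Each regular density belongs to $\mathcal F(\ell)$ for all large $\ell$. An estimator $T_n$ is any measurable function of the two samples.

**Definition.** $T_n$ is *convergent* if $T_n\to D$ in probability for every regular pair. Given $\ell_n\to\infty$ with $\ell_n=O(\log n)$, we say that $T_n$ has *range* $\ell_n$ if, for every $\varepsilon>0$,

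$$\sup_{p,q\in\mathcal F(\ell_n)}\mathbb P(|T_n-D|>\varepsilon)\to0.$$

The range is roughly the largest log-likelihood ratio that the estimator can handle.

Let $r_k(x_i)$ and $s_k(x_i)$ be the Euclidean distances from $x_i$ to its $k$-nn among the other $x$'s and among the $y$'s. The estimate of [15] is

$$\widehat D_k=\frac dn\sum_{i=1}^n\log\frac{s_k(x_i)}{r_k(x_i)}+\log\frac m{n-1}.$$

With $v$ the volume of the unit ball, the ratios of the true to the estimated densities are

$$A_i=\frac{(n-1)\,v\,r_k(x_i)^d\,p(x_i)}k,\qquad B_i=\frac{m\,v\,s_k(x_i)^d\,q(x_i)}k .$$

As in [15], we write

$$\widehat D_k=\frac1n\sum_i\log\frac{p(x_i)}{q(x_i)}-\frac1n\sum_i\log A_i+\frac1n\sum_i\log B_i.\tag{1}$$

In this section $k/n\to0$, $L=\log(n/k)$, and $n$ is large. Our final statements can be checked along subsequences, so in Lemmas 1 to 3 we assume that $k$ is constant or tends to infinity. In the first case $\Gamma$ denotes a gamma variable with mean 1 and variance $1/k$. In the second case $\Gamma=1$.

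The letters $c,C$ denote positive constants that do not depend on $n$. A sequence converges *exponentially fast* if, for each $\varepsilon>0$, it is more than $\varepsilon$ from its limit with probability at most $e^{-cn}$ for large $n$. We use the inequalities of Hoeffding, McDiarmid and Efron-Stein [3]. We also use Stone's cone argument [19], in the following form.

**(S)** *There is $\kappa=\kappa(d)$ such that, if each ball in a finite family contains at most $j$ centers of the other balls, then no point lies in more than $\kappa(j+1)$ balls.*

To see this, cover $\mathbb R^d$ by $\kappa$ cones with apex $y$ and angular diameter at most $\pi/3$. Among the balls that contain $y$ and are centered in a given cone, the one with the farthest center contains all their centers.

We begin with a uniform version of the waiting-time lemma of [15].

**Lemma 1.** *Let $\ell=L-\sqrt L$, and let $p,q\in\mathcal F(\ell)$ be allowed to depend on $n$. Then $A_1$ and $B_1$ converge in distribution to $\Gamma$, and $\mathbb E\log^2A_1$ and $\mathbb E\log^2B_1$ are bounded.*

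*Proof.* The constants here depend only on $d$ and $\rho$. A density $f\in\mathcal F(\ell)$ varies by at most a factor $e$ over distances up to $\ell^{-3}$. A ball of radius at most $1/2$ centered in $\Omega$ has at least a fraction $2^{-d}$ of its volume in $\Omega$. Hence $f\le C\ell^{3d}$. Comparing slabs of widths $\delta\le\ell^{-3}$ and $\ell^{-3}$ shows that the mass of $f$ within distance $\delta$ of the boundary is at most $C\delta\ell^3$.

We treat $B_1$. The proof for $A_1$ is the same, with $p$ and $n-1$ in place of $q$ and $m$. Put

$$R(x)=\Big(\frac{uk}{m\,v\,q(x)}\Big)^{1/d},$$

and let $M(x)$ count the $y$'s within distance $R(x)$ of $x$. Then $B_1\le u$ if and only if $M(x_1)\ge k$. For $u\le u_n=e^{\sqrt L/2}$ we have $R(x)\le\delta_n=Ce^{-\sqrt L/(2d)}$, and $\delta_n\ell^3\to0$. So $M(x)$ is binomial with mean between $cuk$ and $Cuk$.

For fixed $u$, this mean is $(1+o(1))uk$ uniformly over $x$ farther than $\delta_n$ from the boundary. Such $x$ have $P$-mass tending to one. If $k$ is constant, $M(x_1)$ is therefore asymptotically Poisson with mean $uk$. If $k\to\infty$, then $M(x_1)/k\to u$ in probability. Both cases give the stated limit.

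For $u\le u_n$, the Markov and Chebyshev inequalities give $\mathbb P(B_1\le u)\le Cu$ and $\mathbb P(B_1>u)\le C/u$. Also $B_1\le C\ell^{3d}n/k$, so $\log B_1\le2L$. Thus $\mathbb E\log^2B_1\le C+CL^2/u_n=O(1)$. $\square$

Let $\chi_K(u)$ be $\log u$ clipped to the interval $[-K,K]$.

**Lemma 2.** *Under the assumptions of Lemma 1, and for fixed $K$, the averages $\frac1n\sum\chi_K(A_i)$ and $\frac1n\sum\chi_K(B_i)$ converge in probability to $\mathbb E\chi_K(\Gamma)$. For a fixed regular pair they converge exponentially fast.*

*Proof.* We can approximate $\chi_K$ uniformly by step functions. So it suffices to treat the fractions of indices with $A_i\le u$ and with $B_i\le u$, for a fixed $u\ne1$. Both are averages of $\mathbf 1\{M\ge k\}$ over counts $M$ as in Lemma 1.

We bracket this indicator between two functions $\psi^-\le\psi^+$. For constant $k$, both equal the indicator. For $k\to\infty$, let $a=\min(1,|u-1|)/2$. Let $\psi^+$ rise linearly from 0 to 1 on $[(1-a)k,k]$, and let $\psi^-$ do so on $[k,(1+a)k]$. Each $\psi=\psi^\pm$ has increments at most $C/k$ and equals 1 on $[2k,\infty)$. The proof of Lemma 1 shows that $\mathbb E\psi(M)\to\mathbb P(\Gamma\le u)$. It remains to prove concentration.

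For $A_i$, the count $M_i$ is the number of other $x$'s in a ball determined by $x_i$. Move one point $x_j$. For $i\ne j$, the term $\psi(M_i)$ changes by at most $C/k$. It changes only if its ball contains the old or the new $x_j$, and fewer than $2k$ of the remaining points. By (S) there are at most $4\kappa k$ such indices. Hence $\frac1n\sum\psi(M_i)$ changes by at most $C/n$, and McDiarmid's inequality applies.

For $B_i$, condition on the $y$'s. By Hoeffding's inequality, $\frac1n\sum\psi(M(x_i))$ concentrates exponentially around $\Phi=\int\psi(M(x))p(x)\,dx$. Deleting a point $y$ changes $\Phi$ by at most

$$\frac Ck\,P\{x:\|x-y\|\le R(x)\}\le\frac{C\,p(y)}{n\,q(y)},$$

because $p(x)\le e\,p(y)$ and $R(x)^d\le eR(y)^d$ for such $x$. For a fixed regular pair, McDiarmid's inequality applies again. In general, the Efron-Stein inequality gives

$$\operatorname{Var}\Phi\le\frac Cn\int\frac{p^2}q\le\frac{C\ell^{3d}e^{\ell}}n\le C\ell^{3d}e^{-\sqrt L}\to0.\qquad\square$$

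**Corollary 1.** *If $k/n\to0$, then $\widehat D_k$ has range $L-\sqrt L$.*

*Proof.* Take any sequence of pairs in $\mathcal F(L-\sqrt L)$. The first term of (1) has mean $D$ and variance $O(L^2/n)$. By Lemma 1, replacing $\log$ with $\chi_K$ in the other two terms costs at most $C/K$ in mean absolute value. By Lemma 2, the clipped terms cancel in the limit. Let $K\to\infty$. $\square$

The next lemma shows that only large values of $B_i$ can prevent exponential concentration.

**Lemma 3.** *Fix a regular pair and $\varepsilon>0$. For every large enough $K$ there is $c>0$ such that, with probability at least $1-e^{-cn}$,*

$$\Big|\widehat D_k-D-\frac1n\sum_i(\log B_i-K)_+\Big|\le\varepsilon .$$

*Proof.* Hoeffding's inequality handles the first term of (1), and Lemma 2 handles the clipped terms. Three remainders are left. The constants $C$ below do not depend on $K$.

*Large $A_i$.* The open balls with centers $x_i$ and radii $r_k(x_i)$ lie in a fixed bounded set. By (S), each point lies in at most $\kappa k$ of them. Thus $\sum r_k(x_i)^d\le Ck$ and $\sum A_i\le Cn$. It follows that $\sum(\log A_i-K)_+\le e^{-K}\sum A_i\le Ce^{-K}n$.

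*Small $B_i$.* Suppose that a sequence $a_i$ satisfies $\mathbb P(a_i\le u\mid\text{past})\le Cu$ for all $u>0$, and put $\xi_i=(-\log a_i-K)_+$. Then $\mathbb E[e^{\xi_i/2}\mid\text{past}]\le1+Ce^{-K}$, so for every $\varepsilon'>0$,

$$\mathbb P\Big(\sum_i\xi_i>\varepsilon' n\Big)\le\exp(-\varepsilon' n/2+Ce^{-K}n).\tag{2}$$

Given the $y$'s, the $B_i$ are independent. The expected number of $y$'s within distance $r$ of $x_i$ is at most $Cnr^d$, so $\mathbb P(s_k(x_i)\le r\mid y_1,\dots,y_m)\le Cnr^d/k$. Hence (2) applies to $a_i=B_i$.

*Small $A_i$.* Let $r_i^<$ and $r_i^>$ be the distances from $x_i$ to its $\lceil k/2\rceil$-nn among the earlier and among the later $x$'s. Set them to $\infty$ if there are too few points. Then $r_k(x_i)\ge\min(r_i^<,r_i^>)$. As before, $\mathbb P(r_i^<\le r\mid x_1,\dots,x_{i-1})\le Cnr^d/k$. Hence (2) applies to $a_i=cn(r_i^<)^d/k$ and, in reverse order, to $a_i=cn(r_i^>)^d/k$. For a suitable $c$, the smaller of these two numbers is at most $A_i$.

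Taking $K$ large makes all three remainders small with the required probability. $\square$

A large $B_i$ means that $x_i$ lies in a hole of the second sample. Let $H(u)=\#\{i:\log B_i>u\}$.

**Lemma 4.** *Fix a regular pair and $0<\theta'<\theta$. There is $C$ such that $H(u)=0$ for $u\ge L+C$ and, for all $u,z\ge0$,*

$$\mathbb P\big(H(u)>Cne^{-u}+z\big)\le e^{-\theta'z}.$$

*Proof.* If $\log B_i>u$, then $s_k(x_i)>R=(ce^uk/n)^{1/d}$. This is impossible when $R\ge\sqrt d$, which gives the first claim.

Otherwise, divide $\Omega$ into $J\le Cne^{-u}/k$ cubes of diameter at most $R$. Write $N_x(U)$ and $N_y(U)$ for the numbers of $x$'s and $y$'s in a set $U$. Each $x_i$ counted by $H(u)$ lies in a cube with fewer than $k$ of the $y$'s. So some union $U$ of cubes has $N_x(U)\ge H(u)$ and $N_y(U)\le kJ$.

Choose $b>0$ with $e^{\theta'}-1\le(e^\theta-1)(1-e^{-b})$. Every fixed $U$ satisfies $mQ(U)\ge(e^\theta-1)nP(U)$, and therefore

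$$\mathbb E\,e^{\theta'N_x(U)-bN_y(U)}\le\exp\big(nP(U)(e^{\theta'}-1)-mQ(U)(1-e^{-b})\big)\le1 .$$

Summing over the $2^J$ unions gives $\mathbb Ee^{\theta'H(u)}\le2^Je^{bkJ}\le\exp(Cne^{-u})$. Markov's inequality finishes the proof. $\square$

## 3 A Lower Bound for All Estimators

We now place a hole in the density $q$ itself. We add to $p$ what we remove from $\rho q$, so that the mixture does not change.

**Lemma 5.** *Let $p,q$ be regular and $t>0$. For all large $\ell$ there are $p_\ell,q_\ell\in\mathcal F(\ell)$ such that, as $\ell\to\infty$:*

*(a) $p_\ell+\rho q_\ell=p+\rho q$ and $\int|p_\ell-p|\to0$;*

*(b) $D(P_\ell\|Q_\ell)\to D+t$;*

*(c) $D(P_\ell\|P)+\rho D(Q_\ell\|Q)=(\theta t+o(1))/\ell$;*

*(d) $\int p_\ell\log^2(p_\ell/p)$ and $\int q_\ell\log^2(q_\ell/q)$ are bounded.*

*Proof.* Let $x_0$ minimize $q/p$, and let $p_0,q_0$ be the two densities at $x_0$. Take a cube $S\subset\Omega$ that contains $x_0$ and has volume

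$$w=\frac t{\ell\,(p_0+\rho q_0)} .$$

Put $\varphi(x)=\min\{1,\ell^{3/2}\operatorname{dist}(x,\mathbb R^d\setminus S)\}$ and $a=\max|\log q|$. Define

$$q_\ell=\frac{q\,e^{-(\ell-a)\varphi}}Z,\qquad p_\ell=p+\rho(q-q_\ell),$$

where $Z$ normalizes $q_\ell$. We have $1-O(1/\ell)\le Z\le1$. Hence $e^{-\ell}\le q_\ell\le C$ and $c\le p_\ell\le C$. Both logarithms are $O(\ell^{5/2})$-Lipschitz, so both densities lie in $\mathcal F(\ell)$.

There are three regions.

- Outside $S$, both $p_\ell/p$ and $q_\ell/q$ equal $1+O(1/\ell)$.
- The layer $\{x\in S:\varphi(x)<1\}$ has volume $O(w^{1-1/d}\ell^{-3/2})=o(1/\ell)$.
- On the core $\{\varphi=1\}$, we have $\log q_\ell=-\ell+O(1)$ and $p_\ell=p_0+\rho q_0+o(1)=p_0e^\theta+o(1)$.

This gives (a). The three regions contribute $D+o(1)$, $o(1)$ and $t+o(1)$ to $D(P_\ell\|Q_\ell)$, which gives (b).

For (c), let $h(u)=u\log u-u+1$. The left side of (c) equals $\int[p\,h(p_\ell/p)+\rho q\,h(q_\ell/q)]$. The integrand is $O(\ell^{-2})$ outside $S$ and is bounded on the layer. On the core it tends uniformly to $p_0h(e^\theta)+\rho q_0=(p_0+\rho q_0)\theta$. Multiplying by $w$ gives (c).

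Finally, (d) holds because both ratios are bounded above and $u\log^2u$ is bounded on bounded intervals. $\square$

Let $\Lambda$ be the likelihood ratio of the two samples under $(P_\ell,Q_\ell)$ against $(P,Q)$. Under $(P_\ell,Q_\ell)$, parts (c) and (d) show that $\log\Lambda$ has mean $(\theta t+o(1))n/\ell$ and variance $O(n)$. So if $\ell=\ell_n\to\infty$ and $\ell_n=O(\log n)$, then for every $\varepsilon>0$,

$$\mathbb P_{P_\ell,Q_\ell}\big(\Lambda\le e^{(\theta t+\varepsilon)n/\ell}\big)\to1.\tag{3}$$

**Theorem 1.** *Let $p,q$ be regular and $t>0$.*

*(a) If $T_n$ has range $\ell_n$, then* 
$$\liminf_{n\to\infty}\frac{\ell_n}n\log\mathbb P(T_n\ge D+t)\ge-\theta t.$$

*(b) If $T_n$ is convergent, then $\frac1n\log\mathbb P(T_n\ge D+t)\to0$.*

*Proof.* Apply Lemma 5 with some $t'>t$ and with $\ell=\ell_n$. Consider the event

$$E=\{T_n\ge D+t,\ \Lambda\le e^{(\theta t'+\varepsilon)n/\ell}\}.$$

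By the range assumption, Lemma 5(b) and (3), its probability under $(P_\ell,Q_\ell)$ tends to one. Therefore $\mathbb P_{P,Q}(E)\ge(1-o(1))e^{-(\theta t'+\varepsilon)n/\ell}$. Letting $t'\downarrow t$ and $\varepsilon\downarrow0$ proves (a).

For (b), note that $(P_\ell,Q_\ell)$ is a fixed regular pair for each large integer $\ell$. We can thus let $\ell_n\le\log n$ tend to infinity so slowly that

$$\mathbb P_{P_{\ell_n},Q_{\ell_n}}\big(|T_n-D(P_{\ell_n}\|Q_{\ell_n})|>1/\ell_n\big)\le1/\ell_n.\tag{4}$$

The same argument then gives $\log\mathbb P(T_n\ge D+t)\ge-O(n/\ell_n)$. $\square$

We can now determine the tail of the $k$-nn estimate.

**Theorem 2.** *Let $p,q$ be regular, $k/n\to0$ and $t>0$. Then*

$$\lim_{n\to\infty}\frac{\log(n/k)}n\log\mathbb P(\widehat D_k\ge D+t)=-\theta t,\qquad\limsup_{n\to\infty}\frac1n\log\mathbb P(\widehat D_k\le D-t)<0 .$$

*Proof.* The second claim follows from Lemma 3, because the sum there is nonnegative. The lower bound in the first claim follows from Corollary 1 and Theorem 1(a).

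For the upper bound, fix $\theta'<\theta$ and $0<\varepsilon<t/3$, and let $K$ be a large integer. Since $H$ is nonincreasing,

$$\sum_i(\log B_i-K)_+=\int_K^\infty H(u)\,du\le\sum_{u=K}^{\lfloor L+C\rfloor}H(u).$$

Apply Lemma 4 to each term, with $z=(t-3\varepsilon)n/(L+C)$. Outside an event of probability $(L+C)e^{-\theta'z}$, the right side is at most $2Cne^{-K}+(t-3\varepsilon)n$. Choose $K$ so large that $2Ce^{-K}\le\varepsilon$ and Lemma 3 applies. Then

$$\mathbb P(\widehat D_k\ge D+t)\le e^{-cn}+(L+C)\exp\Big(-\frac{\theta'(t-3\varepsilon)n}{L+C}\Big).$$

We have $L\to\infty$ and $L\le\log n$, so the first term and the factor $L+C$ do not affect the limit. Let $\theta'\uparrow\theta$ and $\varepsilon\downarrow0$. $\square$

These probabilities are summable in $n$. For regular pairs, the almost sure convergence asserted in [15] therefore holds, and it holds for every $k=o(n)$.

Theorem 1(a) is attained for every range $\ell_n\le\log n-\sqrt{\log n}$. It suffices to take the largest $k$ with $L-\sqrt L\ge\ell_n$, for which $L\sim\ell_n$.

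## 4 The Two-Sample Problem

We use the exact permutation test, which resampling approximates. Let $N=n+m$ and $\lambda=n/N$. Write $\mathbf z=(x_1,\dots,x_n,y_1,\dots,y_m)$, and let $\mathbf z_\sigma$ be its rearrangement by a permutation $\sigma$. The permutation tail and the p-value of $T_n$ are

$$\Pi(s)=\frac1{N!}\#\{\sigma:T_n(\mathbf z_\sigma)\ge s\},\qquad\pi_n=\Pi(T_n(\mathbf z)).$$

Let $G=\lambda P+(1-\lambda)Q$, with density $g$. Since $\Pi(s)$ is symmetric in $\mathbf z$, we need to compare the shuffled sample with $N$ independent draws from $G$. Comparisons of this kind appear in [6]. We prove the version that we need.

**Lemma 6.** *Let $W$ be the density, with respect to $G^N$, of $\mathbf z$ put in uniformly random order. Then $W\le C\sqrt N$. Let $\eta=\lambda p/g$, where the pair may depend on $n$. If $\int\eta(1-\eta)\,dG\to\tau>0$, then*

$$\mathbb E_{G^N}(W-w_0)_+\to0,\qquad w_0=\sqrt{\lambda(1-\lambda)/\tau}.$$

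*Proof.* Let $e_i$ be independent Bernoulli variables with means $\eta(z_i)$. Summing over the possible positions of the first sample gives

$$W(\mathbf z)=\frac{\mathbb P(\sum e_i=n)}{\binom Nn\lambda^n(1-\lambda)^m}.$$

The denominator is asymptotic to $(2\pi N\lambda(1-\lambda))^{-1/2}$, which proves the first claim.

Let $V=\sum\eta(z_i)(1-\eta(z_i))$. We have $|1-\eta+\eta e^{iu}|\le e^{-\eta(1-\eta)(1-\cos u)}$. Fourier inversion thus bounds the numerator by

$$\frac1{2\pi}\int_{-\pi}^\pi e^{-V(1-\cos u)}du\sim(2\pi V)^{-1/2}\qquad(V\to\infty).$$

By Hoeffding's inequality, $V\ge(1-\varepsilon)N\tau$ outside an event of exponentially small $G^N$-probability. When this inequality holds, $W\le(1+o(1))w_0/\sqrt{1-\varepsilon}$. When it fails, we use $W\le C\sqrt N$. Let $\varepsilon\downarrow0$. $\square$

**Theorem 3.** *Let $p,q$ be regular. Write $o_P(1)$ for a term that tends to zero in probability under $(P,Q)$.*

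*(a) If $T_n$ has range $\ell_n$, then* 
$$\frac{\ell_n}n\log\frac1{\pi_n}\le D\log(1+\rho)+o_P(1).$$

*(b) If $T_n$ is convergent, then $\frac1n\log\pi_n=o_P(1)$.*

*(c) If $T_n=\widehat D_k$ with $k/n\to0$, then* 
$$\frac{\log(n/k)}n\log\frac1{\pi_n}=D\log(1+\rho)+o_P(1).$$

*Proof.* (a) Fix $t>s>D$ and $\varepsilon>0$. Apply Lemma 5 to the pair $(G,G)$, whose divergence is zero and whose value of $\theta$ is $\log(1+\rho)$. With $\ell=\ell_n$, we obtain a pair $(P_\ell,Q_\ell)$ with mixture $G$ and divergence tending to $t$. Let $\Lambda$ be its likelihood ratio against $G^N$, and let $W'$ be its shuffled density. Thus $W'(\mathbf z)$ is the average of $\Lambda(\mathbf z_\sigma)$ over $\sigma$.

By Lemma 5(a), the function $\eta$ of this pair tends to $\lambda$ in $L^1(G)$. Lemma 6 then gives $\mathbb E_{G^N}(W'-1)_+\to0$. Put

$$\Lambda_0=e^{(t\log(1+\rho)+\varepsilon)n/\ell},\qquad E=\{T_n\ge s,\ \Lambda\le\Lambda_0\},\qquad F=\{\Lambda_0\Pi(s)<1/2\}.$$

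By the range assumption and (3), $E$ has probability tending to one under $(P_\ell,Q_\ell)$. Averaging over permutations, we find

$$1-o(1)=\mathbb E_{G^N}[\Lambda\mathbf 1_E]\le\mathbb E_{G^N}\min\{W',\Lambda_0\Pi(s)\}\le G^N(F^c)+\tfrac12G^N(F)+o(1).$$

Hence $G^N(F)\to0$. The event $F$ is symmetric, so Lemma 6 applied to the true pair gives

$$\mathbb P_{P,Q}(F)=\mathbb E_{G^N}[W\mathbf 1_F]\le w_0\,G^N(F)+o(1)\to0 .$$

Also $T_n\le s$ with probability tending to one under $(P,Q)$. So, with probability tending to one, $\pi_n\ge\Pi(s)\ge1/(2\Lambda_0)$. Let $t\downarrow D$ and $\varepsilon\downarrow0$.

(b) Fix one choice of $t>s>D$, choose $\ell_n$ as in (4), and repeat the argument. It gives $\log(1/\pi_n)\le Cn/\ell_n$ with probability tending to one.

(c) The upper bound follows from (a) and Corollary 1. The lower bound is trivial if $D=0$. Otherwise take $0<s<D$. Lemma 6 gives

$$\mathbb E_{P,Q}\Pi(s)\le C\sqrt N\,\mathbb E_{G^N}\Pi(s)=C\sqrt N\,\mathbb P_{G,G}(T_n\ge s).\tag{5}$$

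By Theorem 2, the right side is $\exp(-(s\log(1+\rho)+o(1))n/L)$. With probability tending to one we have $\widehat D_k\ge s$, and then $\pi_n\le\Pi(s)$. Apply Markov's inequality and let $s\uparrow D$. $\square$

**Remark.** Part (b) is not tied to the cube. Suppose that $T_n\to D$ in probability for all pairs of densities on $\mathbb R^d$ with $D<\infty$. Then $\frac1n\log\pi_n=o_P(1)$ for each such pair. Indeed, $\tau>0$ because $P\ll Q$. In the construction of Lemma 5 for $(G,G)$, take $a=0$ and $\varphi=\mathbf 1_S$, where $S$ is any set with $G(S)=t/((1+\rho)\ell)$. There is no layer, properties (a) to (d) follow from the same computation, and the rest of the proof is unchanged.

A $k$ proportional to $n$ escapes the lower bound.

**Proposition 1.** *Let $p\ne q$ be regular. There is $\alpha_0>0$, depending on the pair, with the following property. If $k/n\to\alpha\in(0,\alpha_0)$, then for some $c>0$ the p-value of $\widehat D_k$ satisfies $\mathbb P(\pi_n\le e^{-cn})\to1$.*

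*Proof.* Let $r^P_\alpha(x)$ be the radius of the ball centered at $x$ with $P$-mass $\alpha$. It is positive and continuous on $(0,1)\times\Omega$. By the Vapnik-Chervonenkis inequality [8], the largest difference between the empirical and true masses of a ball tends to zero exponentially fast. For $\alpha<\min(1,\rho)$, it follows that $\max_i|\log r_k(x_i)-\log r^P_\alpha(x_i)|$ and $\max_i|\log s_k(x_i)-\log r^Q_{\alpha/\rho}(x_i)|$ do so too. By Hoeffding's inequality, $\widehat D_k$ converges exponentially fast to

$$D_\alpha(P\|Q)=\int p(x)\log\frac{\rho\,r^Q_{\alpha/\rho}(x)^d}{r^P_\alpha(x)^d}\,dx .$$

The same holds for the pair $(G,G)$. As $\alpha\to0$, the ratio inside the logarithm stays between positive constants and tends to $p/q$ in the interior of $\Omega$. Hence $D_\alpha(P\|Q)\to D>0$ and $D_\alpha(G\|G)\to0$. For small $\alpha$, choose $s$ strictly between these two values. Then apply (5) and Markov's inequality. $\square$

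The same use of (5) gives exponentially small p-values for MMD with a bounded characteristic kernel, whenever $P\ne Q$. This is because the empirical MMD converges exponentially fast to a limit that vanishes only when $P=Q$ [9, Theorem 7].

## 5 Examples

Take $m=n$, as in the experiments of [15]. For regular densities, Theorems 2 and 3 give the following first-order asymptotics in every dimension.

| $k$ | $-\log_2\mathbb P(\widehat D_k\ge t)$ when $P=Q$ | $-\log_2\pi_n$ when $P\ne Q$ |
|---|---|---|
| fixed | $tn/\log n$ | $Dn/\log n$ |
| $\sqrt n$ | $2tn/\log n$ | $2Dn/\log n$ |
| $n/\log n$ | $tn/\log\log n$ | $Dn/\log\log n$ |

Moving from $k=1$ to $k=\sqrt n$ doubles the exponent of the p-value. It also halves the range given by Corollary 1, and by Theorem 3(a) no estimator can obtain the larger exponent while keeping the larger range. Letting $n/k$ grow slowly yields exponents arbitrarily close to linear in $n$, so the conclusion of Theorem 3(b) cannot be strengthened.

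The results can also be read in terms of power. Test at level $e^{-an}$, with $a>0$, against a regular pair $P\ne Q$. For small enough $a$, the power tends to one for MMD and for the estimate of Proposition 1. For every $a>0$, it tends to zero for every convergent divergence estimator.

## 6 Conclusions

For positive Lipschitz densities on the cube and every $k=o(n)$, we have found the exact exponents of the upper tail and of the permutation p-value of the $k$-nn divergence estimate. Both have order $n/\log(n/k)$, and no estimator with the same range improves either constant. The reason is that a region of mass of order $1/\ell$, on which the log-likelihood ratio is $\ell$, changes the divergence by a constant. The null distribution imitates such a region with probability $e^{-O(n/\ell)}$, and an estimator that handles the region correctly must respond to the imitation too.

This justifies the advice of [15] to test with nonconvergent estimates, when tests are compared by their p-values. The results are asymptotic in $\log(n/k)$ and do not describe small samples or power at a fixed level. Proposition 1 needs a small fraction $k/n$, and we do not claim it for $k=n/2$. The exact exponents for densities that vanish or have unbounded support remain open.

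## References

[1] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22:229–252, 1960.

[2] T. B. Berrett and R. J. Samworth. Efficient two-sample functional estimation and the super-oracle phenomenon. *Annals of Statistics*, 51(2):668–690, 2023.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli. Estimation of KL divergence: Optimal minimax rate. arXiv:1607.02653, 2016.

[5] A. Bulinski and D. Dimitrov. Statistical estimation of the Kullback-Leibler divergence. arXiv:1907.00196, 2019.

[6] E. Chung and J. P. Romano. Exact and asymptotically robust permutation tests. *Annals of Statistics*, 41(2):484–507, 2013.

[7] L. Devroye and L. Györfi. On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952, 2021.

[8] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

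[9] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[10] P. Harremoës and I. Vajda. On Bahadur efficiency of power divergence statistics. arXiv:1002.1493, 2010.

[11] C. Hirsch, T. Kang, and T. Owada. Large deviations for the volume of $k$-nearest neighbor balls. arXiv:2210.12423, 2022.

[12] N. Leonenko, L. Pronzato, and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36(5):2153–2182, 2008.

[13] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. arXiv:1811.04251, 2018.

[14] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

[15] F. Pérez-Cruz. Estimation of information theoretic measures for continuous random variables. In *Advances in Neural Information Processing Systems 21*, 2008.

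[16] T. Schreiber and J. E. Yukich. Large deviations for functionals of spatial point processes with applications to random packing and spatial graphs. *Stochastic Processes and their Applications*, 115:1332–1356, 2005.

[17] S. Singh and B. Póczos. Exponential concentration of a density functional estimator. In *Advances in Neural Information Processing Systems 27*, 2014.

[18] S. Sreekumar and K. Kato. Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382, 2025.

[19] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

[20] Q. Wang, S. R. Kulkarni, and S. Verdú. Divergence estimation for multidimensional densities via $k$-nearest-neighbor distances. *IEEE Trans. Information Theory*, 55(5):2392–2405, 2009.

[21] P. Zhao and L. Lai. Minimax optimal estimation of KL divergence for continuous distributions. arXiv:2002.11599, 2020.
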